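# Kernel Density Estimator at a Point with Blinded and Locally Adaptive Bandwidths: When the Selection Effect Can Be Removed at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether a data-driven bandwidth must disturb inference at a fixed point $x$ based on a compactly supported kernel. From $n$ observations we construct a randomised *blinded sample* of size $n-O(nw)$. If the density is bounded near $x$, this sample is independent of the observations within distance $w$ of $x$, up to an error exponentially small in $nw$. If the density is also positive and Hölder of known order $\beta\ge1$ near $x$, and $nw\ge\log n$, it is within $O(wn^{1/(2\beta+1)})$ of a genuine sample in total variation.

Hence, when $nw^{2\beta+1}\to0$, every bandwidth rule with values at most $w$ asymptotically keeps its distribution when applied to the blinded sample. Given the resulting bandwidth, the full-sample statistic has its fixed-bandwidth distribution up to the exponentially small error, whether it is Studentised, debiased or bootstrapped. No method that removes the dependence for every rule can improve the rate $wn^{1/(2\beta+1)}$.

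For adaptation to unknown smoothness, the answer depends on the kernel. With the uniform kernel and known bounds on the density, we give a rule that attains Lepski's rate for all $0<\beta\le2$ and has a selection effect smaller than any power of $n$. For Lipschitz kernels with $K(0)\ne\int K^2$, including the triangular and Epanechnikov kernels, no rule does both.

**Keywords:** kernel density estimator, bandwidth selection, Edgeworth expansion, coverage probability, adaptive estimation

## 1 Introduction

The kernel density estimator (KDE) is the standard tool for nonparametric inference on a density at a point. With a deterministic bandwidth, its distribution is known well beyond the normal approximation. Hall (1991) gave Edgeworth expansions of the standardised and Studentised estimator. Hall (1992) and Calonico et al. (2018) used such expansions to compare methods of handling the bias.

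In applications, the bandwidth is computed from the same data as the estimator. Under suitable conditions this does not change the first-order theory (Li and Li, 2010). Hall and Kang (2001) examined the next order for local and global plug-in rules. Imai and Nishiyama (2022) went further for the global plug-in rule with a kernel of order $L$. They found an effect of order $n^{-(L+1)/(2L+1)}$ that remains however high the order of the pilot kernel is. They left open the joint treatment of bandwidth selection, Studentisation and debiasing, as well as cross-validation. They also questioned whether locally adaptive bandwidths are suitable for confidence intervals.

Each combination of a rule and a statistic needs a new expansion. We ask instead whether the effect has to be present at all. Sample splitting removes it, but an observation used for the bandwidth is then lost to the estimator. We want the estimator to use all $n$ observations, and the bandwidth to behave as if it came from an independent sample of almost the same size.

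This paper makes four contributions. All concern a fixed point, a compactly supported kernel, and a density bounded above and away from zero near that point.

First, we construct such a sample when the density is locally Hölder of order $\beta\ge1$ and the bandwidth is at most $w$, where $nw\ge\log n$ and $nw^{2\beta+1}\to0$ (Theorem 3.1). The last condition is the usual one for a bias of order $w^\beta$ to be negligible. Nothing else is assumed about the rule. Fixed-bandwidth coverage expansions then carry over to the blinded version of any rule confined to the range of bandwidths in which they hold (Corollary 3.2).

Second, we show that the accuracy $wn^{1/(2\beta+1)}$ with which blinding reproduces the distribution of the rule is minimax optimal (Theorem 3.3). In particular, the condition $nw^{2\beta+1}\to0$ cannot be dropped.

Third, we treat rules that adapt to unknown smoothness, for which that condition fails. Adaptation over $0<\beta\le2$ is compatible with a negligible selection effect for the uniform kernel (Theorem 3.4). It is not compatible for Lipschitz kernels with $K(0)\neq\int K^2$ (Theorem 3.5).

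Finally, we extend the construction to regression and discontinuity designs whose joint density is smooth and bounded away from zero on each side of the point (Theorem 3.6).

Several ideas come from earlier work. Hiding the region of interest while an analysis is tuned is established practice in particle physics (Klein and Roodman, 2005). Mixing real observations with draws from an estimate is used in sample amplification (Axelrod et al., 2024). The alternating use of two half-samples follows Nussbaum (1996), and our first lower bound is in the spirit of Le Cam (1974). The adaptive rule is a version of the method of Lepski (1990). Independence between selection statistics and local averages was used in Gaussian models by Cai et al. (2013).

Section 2 defines the selection effect and reviews known results. Section 3 states the theorems, and Section 4 discusses their scope. Proofs and lemmas are in the appendices.

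## 2 Review of the Estimator's Properties

### 2.1 Estimator and Its First Order Properties

We take the point of interest to be $x=0$.

**Assumption 1.** $X_1,\dots,X_n$ are independent with common density $f$.

**Assumption 2.** The kernel $K$ is bounded, vanishes outside $[-1,1]$ and integrates to one.

The estimator of $f(0)$ is
$$\hat f_h=\frac1{nh}\sum_{i=1}^nK(X_i/h),$$
and we write $R(K)=\int K^2$.

Let $\beta>0$, $\ell=\lceil\beta\rceil-1$ and $B\ge4$. The class $\mathcal F(\beta,B)$ consists of the densities that satisfy, on $[-1,1]$,
$$f\ge1/B,\qquad |f^{(j)}|\le B\quad(0\le j\le\ell),\qquad |f^{(\ell)}(u)-f^{(\ell)}(v)|\le B|u-v|^{\beta-\ell}.$$
Nothing is assumed outside $[-1,1]$, and this interval only fixes the unit of measurement. Every such class contains the uniform density on $[-3/2,3/2]$, which we call $f_0$.

The standard deviation of $\hat f_h$ is of order $(nh)^{-1/2}$. For a kernel of order $L$, the bias is $O(h^{\min(L,\beta)})$, and the usual optimal bandwidths are of order $n^{-1/(2L+1)}$. Debiasing with the same bandwidth amounts to replacing $K$ by a kernel of higher order.

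### 2.2 Selection Effect

Let $X^h$ be the list $(X_1,\dots,X_n)$ with every entry outside $[-h,h]$ replaced by a blank, and let $N_h$ be the number of remaining entries. A *local statistic* is a jointly measurable function $T_h$ of $(h,X^h)$. It may depend on $f$ through its centring or scale. The KDE, its Studentised and debiased versions, and the quantiles of their nonparametric bootstrap distributions at a fixed $h$ are all local statistics.

Write $\mathrm{TV}$ for the total variation distance between laws. Let $\hat h$ be a possibly randomised bandwidth, and let $\hat h'$ have the same law but be independent of the sample. We define the *selection effect* by
$$D_f(\hat h;T)=\mathrm{TV}\{(\hat h,T_{\hat h}),\,(\hat h',T_{\hat h'})\}.$$
We write $D_f(\hat h)$ when $T_h=X^h$. This quantity bounds $D_f(\hat h;T)$ for every local statistic.

The selection effect is zero exactly when, conditionally on $\hat h=h$, the statistic has the distribution that it has with the deterministic bandwidth $h$. In general, with $G(h,z)=\mathbb P(T_h\le z)$,
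$$\sup_z\big|\mathbb P(T_{\hat h}\le z)-\mathbb E\,G(\hat h,z)\big|\le D_f(\hat h;T).\tag{2.1}$$

### 2.3 Review of Previous Studies

Hall (1991, 1992) and Calonico et al. (2018) expand $G(h,z)$. The additional terms in Theorem 3.1 of Imai and Nishiyama (2022) are proportional to the covariance between $K(X_i/h)$ and $f^{(2L)}(X_i)$. The latter variable drives the linear part of the plug-in bandwidth, so these terms come from the dependence that $D_f$ measures.

Existing general remedies have a first-order cost. Armstrong and Kolesár (2018) allow any bandwidth in a given range by enlarging the critical value. Data splitting (Cox, 1975) and its randomised forms (Rasines and Young, 2023; Leiner et al., 2025) divide the information between selection and inference.

## 3 Main Results

### 3.1 Blinded Sample and Its Accompanying Pilot Bandwidth

Fix $\beta\ge1$, a window radius $w$ and an integer $0\le r\le n-2$. Put
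$$b=n^{-1/(2\beta+1)},\qquad \varepsilon=w/b,\qquad m=n-r,$$
and suppose that $0<w\le b/2$. The construction deletes the window $[-w,w]$, stretches the neighbouring data over the gap, and restores the missing mass from a pilot estimate.

**Stretching.** Define
$$\sigma(u)=(1-\varepsilon)u+w\,\mathrm{sgn}(u)\quad(0<|u|\le b),\qquad\sigma(u)=u\quad(|u|>b).$$
Its inverse $\tau$ maps $\{|y|>w\}$ onto $\mathbb R\setminus\{0\}$. The amount by which deleting and stretching lower a density $\varphi$ is
$$\Delta\varphi(u)=\{\varphi(u)-(1-\varepsilon)\varphi(\sigma(u))\}\,1\{0<|u|\le b\}.$$

**Pilot.** Let $P_0,\dots,P_\ell$ be the orthonormal polynomials in $L^2[1/2,1]$. Given a list of points, discard those in $[-w,w]$ and call the others $Z_1,\dots,Z_k$. For $0<u\le b$, set
$$\psi(\pm u)=\frac1{kb}\sum_{j=0}^{\ell}P_j(u/b)\sum_{i=1}^kP_j(\pm Z_i/b)\,1\{b/2<\pm Z_i\le b\},$$
with $\psi=0$ if $k=0$.

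**Repair.** Put $q=\max(\Delta\psi,0)$ and $\lambda=\int q$. To *repair* a point $y$, return $\tau(y)$ with probability $1/(1+\lambda)$, and otherwise return a draw from $q/\lambda$. Different points are repaired independently.

The blinded sample $\tilde X=(\tilde X_1,\dots,\tilde X_m)$ is obtained in three steps.

1. Take the first $m$ observations outside $[-w,w]$, in their original order. Divide them into blocks $Y'$ and $Y''$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. If fewer than $m$ are available, set $\tilde X=(0,\dots,0)$ and stop.
2. Repair $Y''$ with the pilot computed from $Y'$. Call the result $\tilde X''$.
3. Repair $Y'$ with the pilot computed from $\tilde X''$. Call the result $\tilde X'$, and put $\tilde X=(\tilde X',\tilde X'')$.

A *rule* is any measurable function $\hat h$ of $m$ observations with values in $(0,w]$. We also write $\hat h$ for its value on a genuine sample of size $m$. Its *blinded version* is $\check h=\hat h(\tilde X)$. The statistic $T_{\check h}$ is computed from all $n$ original observations.

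**Assumption 3.** $nw\ge\log n$, $w\le b/2$ and $11Bnw\le r\le n/2$.

**Theorem 3.1 (Removal of the Selection Effect).**

*(i) For every distribution of the independent and identically distributed observations, the joint law of $(\tilde X,X^w)$ is within $2\,\mathbb P(N_w>r)$ of the product of its marginals in total variation. In particular, if $f\le B$ on $[-w,w]$ and $r\ge11Bnw$, then every rule satisfies*
$$D_f(\check h)\le2^{1-r}.$$

*(ii) Let $\beta\ge1$. There are $C$ and $n_0$, depending only on $\beta$ and $B$, such that under Assumptions 1 and 3, for $n\ge n_0$ and $f\in\mathcal F(\beta,B)$,*
$$\mathrm{TV}\{\tilde X,\,(X_1,\dots,X_m)\}\le C\,w\,n^{1/(2\beta+1)}.$$
*The same bound therefore holds for $\mathrm{TV}(\check h,\hat h)$, for every rule.*

The proof is in A.1.

**Remark 1.** Part (i) needs neither smoothness nor a Cramér condition. A wrong choice of $\beta$ can change the law of the bandwidth, but it cannot create a selection effect. The kernel and the method of debiasing may also be chosen from $\tilde X$.

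**Remark 2.** It matters that $m$ is fixed in advance. The list of *all* observations outside the window has length $n-N_w$, so it reveals $N_w$.

**Remark 3.** The constant $B$ enters only through $r$. The choice $r=\lceil nw\log n\rceil$ is eventually admissible for every $B$, and it still gives $m/n\to1$.

### 3.2 Coverage Expansions with Blinded Bandwidth

Let $I_h$ be a confidence interval whose endpoints are local statistics. Let $\theta_h$ be its target, for example $f(0)$ or $\mathbb E\hat f_h$.

**Corollary 3.2 (Transfer of Fixed-Bandwidth Expansions).** *Let $\beta\ge1$, $f\in\mathcal F(\beta,B)$, $1/(2\beta+1)<\gamma<1$ and $0<s_1<s_2$. Suppose that there are $\kappa>0$ and a continuous function $Q$ such that, for every deterministic sequence $t_n\in[s_1,s_2]$ and $h=t_nn^{-\gamma}$,*
$$\mathbb P(\theta_h\in I_h)=1-\alpha+n^{-\kappa}Q(t_n)+o(n^{-\kappa}).\tag{3.1}$$
*Take $w=s_2n^{-\gamma}$ and $r=\lceil11Bnw\rceil$. Then, for any rules with values in $[s_1n^{-\gamma},s_2n^{-\gamma}]$,*
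$$\mathbb P(\theta_{\check h}\in I_{\check h})=1-\alpha+n^{-\kappa}\,\mathbb E\,Q(n^\gamma\hat h)+o(n^{-\kappa}).$$
*If $n^\gamma\hat h\to t_0$ in probability, at any rate, this is the expansion for the deterministic bandwidth $t_0n^{-\gamma}$.*

The proof is in A.2.

**Remark 4.** Blinding removes the dependence, but the bandwidth is still random. By (2.1), the distribution of $T_{\check h}$ is a mixture of fixed-bandwidth distributions, up to $2^{1-r}$. Any bound on the coverage error that holds throughout the range of the rule is inherited, even if the rule is inconsistent.

### 3.3 Exact Order of the Difference between $\check h$ and $\hat h$

One might hope to reproduce a rule more accurately by another construction, perhaps one designed for that rule. In general this is impossible.

**Theorem 3.3 (Lower Bound).** *Let $\beta>0$. There are $c_0,c>0$, depending only on $\beta$, with the following property. Let $0<w\le1$, $\varepsilon_*=\min\{1,wn^{1/(2\beta+1)}\}$ and $0\le r\le c_0n\varepsilon_*$. There is a rule $\hat h$, based on $n-r$ observations and with values in $(w/2,w)$, such that every possibly randomised bandwidth $\bar h$ based on $n$ observations satisfies*
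$$\sup_{f\in\mathcal F(\beta,B)}\big\{D_f(\bar h)+\mathrm{TV}(\bar h,\hat h)\big\}\ge c\,\varepsilon_*.$$

The proof is in A.3. For $\beta\ge1$, under Assumption 3 with $r=\lceil11Bnw\rceil$, Theorems 3.1 and 3.3 give
$$\sup_{\hat h}\ \inf_{\bar h}\ \sup_{f\in\mathcal F(\beta,B)}\big\{D_f(\bar h)+\mathrm{TV}(\bar h,\hat h)\big\}\asymp w\,n^{1/(2\beta+1)}.$$
Thus every rule can be freed of its selection effect, with its law asymptotically unchanged, if and only if $nw^{2\beta+1}\to0$.

### 3.4 Special Case

Let $L=2$, and let $I_h$ be the two-sided robust bias-corrected interval for $f(0)$, with the same bandwidth for the estimator and its bias. This interval is both Studentised and debiased.

Suppose that the conditions of Calonico et al. (2018, Theorem 1) hold: $f$ is positive near the point with a Hölder continuous fourth derivative, the kernels are even, suitably smooth and supported on $[-1,1]$, and their Cramér condition is satisfied. For $h$ of order $n^{-1/5}$, that theorem gives a coverage error
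$$c_1(nh)^{-1}+c_2nh^9+c_3h^4+o(n^{-4/5}).$$
This is (3.1) with $\gamma=1/5$, $\kappa=4/5$ and $Q(t)=c_1t^{-1}+c_2t^9+c_3t^4$.

Now take a global plug-in, local plug-in or cross-validation rule, truncate it to $[s_1n^{-1/5},s_2n^{-1/5}]$, and blind it with $\beta=4$. The resulting interval has coverage error $O(n^{-4/5})$. If the rule is consistent for a deterministic bandwidth in that range, the leading constant is the one for that bandwidth. No condition on the rule's own pilot kernel is needed.

The law of the bandwidth changes by $O(n^{-4/45})$ in total variation. This convergence is slow, but it only controls how faithfully the rule is reproduced. The selection effect is $O\{\exp(-cn^{4/5})\}$.

### 3.5 Locally Adaptive Bandwidth

A rule that adapts to unknown smoothness does not make the bias negligible, and it has to look inside the window. We can still ask for a negligible effect on the estimator itself.

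Let $K=\frac12 1_{[-1,1]}$, so that $\hat f_h=N_h/(2nh)$. The following rule looks at where the observations lie within each window, without using how many there are. For $j_0\le j\le n$, where $j_0=\lceil(\log n)^2\rceil$, put
$$h_j=j/n,\qquad k_j=\lfloor j/B\rfloor,\qquad\zeta_j=5B^2\sqrt{(\log n)/j}.$$
Take the first $k_j$ observations in $[-h_j,h_j]$. For $j_0\le i\le j$, let $C_{ij}$ be the number of these in $[-h_i,h_i]$, and put $R_{ij}=jC_{ij}/(ik_j)$.

Let $J$ be the first $j\ge j_0$ at which either $N_{h_j}<k_j$ or
$$|R_{ij}-1|>2\zeta_i\quad\text{for some }j_0\le i\le j.\tag{3.2}$$
Set $J=n$ if there is no such $j$, and define $\hat h_A=h_J$.

**Theorem 3.4 (Adaptation with the Uniform Kernel).** *Let $K$ be the uniform kernel and let Assumption 1 hold. For large $n$:*

*(i) every density with $1/B\le f\le B$ on $[-1,1]$ satisfies*
$$D_f(\hat h_A;\hat f)\le C_B\exp\{-(\log n)^2/(4B)\};$$

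*(ii) for each $0<\beta\le2$,*
$$\sup_{f\in\mathcal F(\beta,B)}\mathbb E\{\hat f_{\hat h_A}-f(0)\}^2\le C_{\beta,B}\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+1)}.$$

The proof is in A.4.

**Remark 5.** The rate in (ii) is the usual optimal adaptive rate at a point (Lepski, 1990; Brown and Low, 1996). By (i), the count in the selected window is conditionally binomial up to an error smaller than any power of $n$. An exact binomial interval therefore keeps its level, up to that error, for the average of $f$ over the selected window. We make no claim about coverage of $f(0)$ here.

**Remark 6.** The rule returns the first rejected bandwidth, whereas Lepski's method usually returns the last accepted one. The proof of (i) relies on this. The fine grid makes the extra step harmless for (ii).

For the usual continuous kernels there is no analogue of Theorem 3.4.

**Theorem 3.5 (No Adaptation with Lipschitz Kernels).** *Let Assumptions 1 and 2 hold, with $K$ Lipschitz on $\mathbb R$ and $K(0)\ne R(K)$. Let $\hat h$ be a sequence of possibly randomised bandwidths, based on $n$ observations and with values in $(0,1]$, such that*
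$$\sup_{f\in\mathcal F(1,B)}D_f(\hat h;\hat f)=O(n^{-2}).$$
*Let $\rho_0$ be the mean squared error of $\hat f_{\hat h}$ at $f_0$, and let $\rho_1$ be its supremum over $\mathcal F(1,B)$. Then, for some $c>0$ and all large $n$,*
$$\rho_0\,\rho_1^2\ge c\,n^{-2}(\log n)^{-3}.$$

The proof is in A.5.

**Remark 7.** If such a bandwidth attains $n^{-2/3}$ on the Lipschitz class up to logarithms, it cannot improve on that rate beyond logarithms even at a flat density. If it attains $n^{-4/5+o(1)}$ on $\mathcal F(2,B)$, its maximal risk on the Lipschitz class is at least $n^{-3/5-o(1)}$. Every nonnegative Lipschitz kernel with its maximum at zero has $R(K)<K(0)$, so it is covered.

### 3.6 Regression and Discontinuity Designs

Let the observations be independent pairs $(X_i,V_i)$ with $V_i\in[0,1]^d$ and common joint density $f$. The list $X^h$ now retains the whole pair when $|X_i|\le h$. Local polynomial estimators with a kernel supported on $[-1,1]$ are then local statistics.

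**Assumption 4.** On each of $[-1,0)\times[0,1]^d$ and $(0,1]\times[0,1]^d$, we have $f\ge1/B$, the partial derivatives of $f$ of orders $0,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $B$.

For $d\ge1$, take $b=1/\lceil n^{1/(2\beta+1+d)}\rceil$, and let $\sigma$, $\tau$ and $\Delta$ act on the first coordinate. Partition $\{0<|u|\le b\}\times[0,1]^d$ into $2b^{-d}$ cubes of side $b$, called *cells*. On each cell, $\psi$ is the orthogonal series estimate by polynomials of total degree at most $\ell$. It is fitted on the half of the cell where $|u|>b/2$ and extended to the whole cell. For $d=0$ we keep the construction of Section 3.1, whose cells are $[-b,0)$ and $(0,b]$.

**Theorem 3.6 (Blinding with Outcomes and a Discontinuity).** *Theorem 3.1(i) holds for pairs. If $\beta\ge1$ and Assumptions 3 and 4 hold, then for $n\ge n_0$ the blinded sample is within*
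$$C\,w\,b^{-1-d/2}$$
*of a genuine sample of $m$ pairs in total variation. Here $C$ and $n_0$ depend only on $\beta$, $B$ and $d$.*

The proof is in A.1. The case $d=0$ allows a jump in the density, as in the manipulation test of Cattaneo et al. (2020). For one outcome and $w\asymp n^{-1/5}$, the bound tends to zero when $\beta>11/4$. We do not claim that it is optimal for $d\ge1$.

## 4 Discussion and Conclusions

This study examined when bandwidth selection can be made harmless for pointwise inference at every polynomial order. Where the bias is negligible, blinding achieves this for every rule and every local statistic, and it reproduces the law of the rule at the best possible rate. Where the rule must adapt to unknown smoothness, it can be achieved for the uniform kernel but not for the usual Lipschitz kernels.

These results have limits. They concern modified rules, so they do not describe the selection effect of a plug-in or cross-validation rule applied to the raw data. The blinded bandwidth is randomised, is specific to the point of interest, and imitates the rule at sample size $n-r$ rather than $n$. The bias of the estimator must still be handled as it is for a deterministic bandwidth. We have not run simulations.

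Open questions include the optimal rate in Theorem 3.6, discontinuous kernels other than the uniform one, and the number of points that a single blinded sample can serve.

## Appendix A: Proofs of Results

The letters $C$ and $c$ denote positive constants that may change from line to line.

### A.1 Proofs of Theorems 3.1 and 3.6

Extend the sample to an infinite sequence, and put $p=\mathbb P(|X_1|\le w)$. If $p=1$, the first bound is trivial, so let $p<1$. Let $\tilde X^\circ$ be built from the first $m$ terms of the infinite sequence outside the window, with the same auxiliary randomness as $\tilde X$. Then $\tilde X^\circ=\tilde X$ on $\{N_w\le r\}$.

*Independence.* By Lemma 1, $\tilde X^\circ$ is independent of $X^w$. Replacing it by $\tilde X$ changes both the joint law and the product of the marginals by at most $\mathbb P(N_w>r)$. This proves the first claim.

Since $\check h\le w$, the pair $(\check h,X^{\check h})$ is a function of $(\tilde X,X^w)$. Hence $D_f(\check h)\le2\,\mathbb P(N_w>r)$. If $p\le2Bw$ and $r\ge11Bnw$, then
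$$\mathbb P(N_w>r)\le\binom nrp^r\le(enp/r)^r\le2^{-r}.$$

*Distance from a genuine sample.* We treat all $d\ge0$ together. Put $f^\circ=f/(1-p)$ and $g=f^\circ1\{|u|>w\}$. By Lemma 1, the blocks $Y'$ and $Y''$ used for $\tilde X^\circ$ are independent samples from $g$. For large $n$, both have size at least $n/5$.

Suppose that a pilot is computed from at least $n/10$ independent draws from $g$, and is used to repair at most $n$ further independent draws from $g$. Given the pilot, the repaired points are independent with a common density $\tilde f$. Their total variation distance from a sample from $f$ is at most $\{n\int(\tilde f^{1/2}-f^{1/2})^2\}^{1/2}$. By Lemmas 2 and 3 and Jensen's inequality, its expectation is at most
$$C\big(n\varepsilon^2b^{1+d}\,b^{-d}\,b^{2\beta}\big)^{1/2}\le C\varepsilon b^{-d/2}.\tag{A.1}$$

Applied to Step 2, this shows that the law of $(Y',\tilde X'')$ is within $C\varepsilon b^{-d/2}$ of $g^{\otimes m_1}\otimes f^{\otimes m_2}$.

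Step 3 is a Markov kernel acting on $(Y',\tilde X'')$. Markov kernels do not increase total variation, so we may analyse this step under $g^{\otimes m_1}\otimes f^{\otimes m_2}$. Let $k$ be the number of points of the second block outside the window. Markov's inequality gives
$$\mathbb P(k<m_2/2)\le2p\le4B\varepsilon.$$
Given $k$, these points are independent draws from $g$, independent of $Y'$. Thus (A.1) applies again when $k\ge m_2/2$.

By the triangle inequality, $\tilde X^\circ$ is within $C\varepsilon b^{-d/2}$ of $f^{\otimes m}$. Passing to $\tilde X$ adds at most $2^{-r}$, and $2^{-r}\le1/n\le\varepsilon$ by Assumption 3. ∎

### A.2 Proof of Corollary 3.2

Assumption 3 holds for large $n$. Since (3.1) holds along every sequence $t_n$, it holds uniformly on $[s_1,s_2]$. By Theorem 3.1(i), the coverage probability equals
$$1-\alpha+n^{-\kappa}\,\mathbb E\,Q(n^\gamma\check h)+o(n^{-\kappa})+O(2^{-r}).$$
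The last term is $o(n^{-\kappa})$ because $r\ge cn^{1-\gamma}$. The function $Q$ is bounded and $wn^{1/(2\beta+1)}\to0$, so Theorem 3.1(ii) gives $\mathbb E\,Q(n^\gamma\check h)-\mathbb E\,Q(n^\gamma\hat h)\to0$. The final assertion follows from the continuity of $Q$. ∎

### A.3 Proof of Theorem 3.3

The idea is that an independent copy of the rule, together with the window data, would carry more information than the whole sample.

*Two densities.* Fix a smooth function $\chi$ supported in $[-1,1]$, with $\int\chi=0$ and $\chi=1$ on $[-1/4,1/4]$. Put $b=n^{-1/(2\beta+1)}$ and
$$f_1(u)=f_0(u)\{1+\delta b^\beta\chi(u/b)\}.$$
Choose $\delta=\delta(\beta)>0$ so small that $f_1\in\mathcal F(\beta,4)$ and $\int(f_1-f_0)^2/f_0\le1/(16n)$.

Expectations below are under $f_0$. Let $\Lambda_k$ be the likelihood ratio of $k\le n$ observations. Then
$$\mathrm{Var}(\Lambda_k)\le e^{k/(16n)}-1\le k/(8n).\tag{A.2}$$
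Put $a(t)=t/(1+t)$ and $m=n-r$, and take the rule $\hat h=w\{1+a(\Lambda_m)\}/2$. It is one-to-one in $\Lambda_m$, so its two laws have likelihood ratio $\Lambda_m$.

*Comparison of experiments.* Suppose that $D_f(\bar h)+\mathrm{TV}(\bar h,\hat h)\le\eta$ at both $f_0$ and $f_1$. Under each density, $(\bar h,X^{\bar h})$ is then within $\eta$ of $(\hat h',X^{\hat h'})$, where $\hat h'$ has the law of $\hat h$ and is independent of the sample.

Blank all entries outside $[-w/2,w/2]$ in both pairs. We obtain a randomised function of the $n$ observations that is within $\eta$ of $(\hat h',X^{w/2})$. The likelihood ratio of the latter pair is distributed as $\Lambda_mS$, where $S$ is the likelihood ratio of $X^{w/2}$ and the factors are independent.

For two laws with densities $p_0,p_1$, consider the functional $\int p_0p_1/(p_0+p_1)$. It equals $\mathbb E\,a(\Lambda)$ when $\Lambda$ is their likelihood ratio. The integrand is concave and homogeneous, so a Markov kernel cannot decrease the functional. Its partial derivatives lie in $[0,1]$, so changing each law by $\eta$ in total variation changes the functional by at most $4\eta$. Therefore
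$$\mathbb E\,a(\Lambda_n)\le\mathbb E\,a(\Lambda_mS)+4\eta.\tag{A.3}$$

*Evaluation of both sides.* For $s,t\ge0$,
$$a(t)+t\,a'(t)(s-1)-a(ts)=\frac{t^2(s-1)^2}{(1+t)^2(1+ts)}.$$
Let $U\ge0$ have mean one and be independent of $\Lambda_m$. Since $1+ts\le(1+t)(1+s)$ and $(s-1)^2/(1+s)\ge(\sqrt s-1)^2$, we obtain
$$\mathbb E\frac{\Lambda_m^2}{(1+\Lambda_m)^3}\;\mathbb E(\sqrt U-1)^2\le\mathbb E\,a(\Lambda_m)-\mathbb E\,a(\Lambda_mU)\le\mathrm{Var}(U).\tag{A.4}$$
Taking $U$ to be the likelihood ratio of the last $r$ observations gives
$$\mathbb E\,a(\Lambda_n)\ge\mathbb E\,a(\Lambda_m)-r/(8n).$$

Next take $U=S$. By (A.2), $|\Lambda_m-1|\le1/2$ with probability at least $1/2$, so the first factor in (A.4) is bounded below. The squared Hellinger distance for one coordinate of $X^{w/2}$ satisfies
$$H^2\ge\int_{|u|\le\min(w/2,\,b/4)}(f_1^{1/2}-f_0^{1/2})^2\ge c\,\varepsilon_*/n.$$
Thus $\mathbb E(\sqrt S-1)^2=2-2(1-H^2/2)^n\ge c\varepsilon_*$.

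Substituting both bounds in (A.3) gives $4\eta\ge c\varepsilon_*-r/(8n)$. The theorem follows when $c_0$ is small enough. ∎

### A.4 Proof of Theorem 3.4

Let $\theta_j\in[1/B,B]$ be the average of $f$ over $[-h_j,h_j]$. Extend the sample to an infinite sequence, and let $Z^j$ be the subsequence of terms in $[-h_j,h_j]$. Define $C_{ij}$ and $R_{ij}$ from the first $k_j$ terms of $Z^j$. Let $J^\circ$ be the first $j\ge j_0$ satisfying (3.2), with $J^\circ=n$ if there is none.

*Part (i).* For $j'\le j$, the sequence $Z^{j'}$ is a function of $Z^j$. Hence the event $\{J^\circ=j\}$ is determined by $Z^j$. By Lemma 1, $Z^j$ is independent of $N_{h_j}$. Therefore, for all $j$ and $k$,
$$\mathbb P(J^\circ=j,\ N_{h_j}=k)=\mathbb P(J^\circ=j)\,\mathbb P(N_{h_j}=k).$$
So $h_{J^\circ}$ has no selection effect on $\hat f$.

We have $J=J^\circ$ unless $N_{h_j}<k_j$ for some $j$. Since $\mathbb E\,N_{h_j}=2j\theta_j\ge2j/B\ge2k_j$, Chernoff's bound gives
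$$\mathbb P(J\ne J^\circ)\le\sum_{j\ge j_0}e^{-j/(4B)}\le C\exp\{-(\log n)^2/(4B)\}.$$
The selection effect of $h_J$ is at most twice this probability.

*Part (ii).* The count $C_{ij}$ is binomial with $k_j$ trials and success probability $i\theta_i/(j\theta_j)$. Its mean is at most $Bi$, and $\mathbb E\,R_{ij}=\theta_i/\theta_j$.

By Bernstein's inequality, a binomial variable with mean $\mu$ is within $\sqrt{2\mu t}+t$ of $\mu$ with probability at least $1-2e^{-t}$. Take $t=6\log n$. For large $n$ we have $t\le j_0$ and $k_j\ge j/(2B)$. Since $B\ge4$, a union bound shows that, outside an event of probability $O(n^{-4})$, we have $J=J^\circ$ and
$$|R_{ij}-\theta_i/\theta_j|\le\zeta_i,\qquad|\hat f_{h_j}-\theta_j|\le\zeta_j\qquad(j_0\le i\le j\le n).\tag{A.5}$$

Let $j^*=\lfloor n(\log n/n)^{1/(2\beta+1)}\rfloor$, so that $j_0\le j^*<n$ for large $n$. The windows are symmetric and $\beta\le2$, so $|\theta_j-f(0)|\le Bh_j^\beta$. For $i\le j\le j^*$, it follows that
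$$|\theta_i/\theta_j-1|\le2B^2h_j^\beta\le2B^2\sqrt{(\log n)/j}\le\zeta_i.$$
Under (A.5), the rule therefore does not stop at any $j\le j^*$, and $J-1\ge j^*$.

It also does not stop at $J-1$. Taking $i=j^*$ there gives $|\theta_{j^*}-\theta_{J-1}|\le3B\zeta_{j^*}$. Moreover, $\theta_J$ is a weighted mean of $\theta_{J-1}$ and the average of $f$ over the added part of the window, with weight $1/J$ on the latter. Hence $|\theta_J-\theta_{J-1}|\le B/J$. Altogether,
$$|\hat f_{h_J}-f(0)|\le\zeta_J+B/J+3B\zeta_{j^*}+Bh_{j^*}^\beta\le C(\log n/n)^{\beta/(2\beta+1)}.$$
Since $0\le\hat f_{h_J}\le n$ always, the exceptional event contributes $O(n^{-2})$ to the risk. ∎

### A.5 Proof of Theorem 3.5

We tilt $f_0$ in the direction whose score is the estimator itself. A bandwidth with no selection effect can hardly react to this tilt, although the tilt creates bias.

Let $\eta=O(n^{-2})$ bound the selection effect. Since $\rho_1\ge\rho_0$, we may assume that $\rho_0\le n^{-2/3}$.

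*Step 1: the bandwidth is often large under $f_0$.* Under $f_0$, the estimator $\hat f_v$ has mean $1/3$ for every $v\le1$.

If $nv\ge1$, its variance is at least $1/(18nv)$, because $R(K)\ge1/2$. Its fourth central moment is at most $C(nv)^{-2}$. By the Paley–Zygmund inequality, its squared error is at least $1/(36nv)$ with probability at least $c$. If $nv<1$, the window is empty, so that $\hat f_v=0$, with probability at least $1/3$. In both cases,
$$\mathbb E_0\min\{(\hat f_v-1/3)^2,1\}\ge c_1\min\{1,(nv)^{-1}\}.$$

The definition of the selection effect now gives
$$c_1\,\mathbb E_0\min\{1,(n\hat h)^{-1}\}\le\rho_0+\eta.$$
The left side is at least $c_1/n$, so $\eta\le\rho_0$ for large $n$. Put $h_*=c_1/(4n\rho_0)$, which is at least $cn^{-1/3}$. Markov's inequality yields $\mathbb P_0(\hat h\ge h_*)\ge1/2$.

*Step 2: a short interval of bandwidths.* The range $[h_*,1]$ is covered by $O(\log n)$ intervals $[H,2H)$ with $h_*\le H\le1$. One of them contains $\hat h$ with probability at least $c/\log n$. For this $H$, put
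$$\delta=(nH^3\log n)^{-1/2}\le C(\log n)^{-1/2}.$$
Divide $[H,2H)$ into $\lceil1/\delta\rceil$ equal parts. We find an interval $I\subset(0,1]$, with left endpoint $h\in[H,2H)$ and length at most $\delta h$, such that
$$\mathbb P_0(\hat h\in I)\ge c\,\delta/\log n\ge c\,n^{-1/2}(\log n)^{-3/2}.\tag{A.6}$$

*Step 3: this probability survives the tilt.* Define
$$f_t(u)=f_0(u)e^{tK(u/h)}/Z_t,\qquad0\le t\le t_1=c_2h,$$
where $Z_t$ normalises. For a small constant $c_2$, all these densities belong to $\mathcal F(1,B)$.

Put $\pi(t)=\mathbb P_t(\hat h\in I)$ and $\xi_t(v)=\hat f_v-\mathbb E_t\hat f_v$. The score for $t$ is $nh\,\xi_t(h)$, so
$$\pi'(t)=nh\,\mathbb E_t[\xi_t(h)1\{\hat h\in I\}].\tag{A.7}$$
For an independent copy $\hat h'$, the variable $\xi_t(\hat h')1\{\hat h'\in I\}$ has mean zero. Since $|\xi_t|\le C/h$ on $I$,
$$\big|\mathbb E_t[\xi_t(\hat h)1\{\hat h\in I\}]\big|\le C\eta/h.\tag{A.8}$$

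Because $K$ is Lipschitz, $\xi_t$ is absolutely continuous on $I$. For almost every $v$, its derivative is the centred sample mean of $-v^{-2}\dot K(X_i/v)$, where $\dot K(u)=K(u)+uK'(u)$. These summands are bounded by $Ch^{-2}\le Cn$ and have variance at most $Ch^{-3}$. By Bernstein's inequality, $|\xi_t'(v)|\le C\{\log n/(nh^3)\}^{1/2}$ except with probability $2n^{-5}$. Integrating over $v\in I$ gives
$$\mathbb E_t\big[|\xi_t(\hat h)-\xi_t(h)|\,1\{\hat h\in I\}\big]\le C\delta h\Big\{\Big(\frac{\log n}{nh^3}\Big)^{1/2}\pi(t)+n^{-4}\Big\}.$$

Combining this with (A.7) and (A.8), and using $\delta(nh\log n)^{1/2}\le C/h$, we get
$$\pi'(t)\ge-C\pi(t)/h-C/n.$$
Grönwall's inequality on $[0,c_2h]$ and (A.6) now give
$$\pi(t_1)\ge c\,\pi(0)-C/n\ge c\,\delta/\log n.$$

*Step 4: the tilt creates bias.* For $v\in I$,
$$\mathbb E_t\hat f_v-f_t(0)=\frac1{3Z_t}\int K(u)\{e^{tK(uv/h)}-e^{tK(0)}\}\,du=\frac t{3Z_t}\{R(K)-K(0)+O(\delta+t)\}.$$
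For small $c_2$ and large $n$, this bias at $t=t_1$ has constant sign on $I$ and absolute value at least $ch$. By Step 3,
$$h^2\pi(t_1)\ge c\,(h/n)^{1/2}(\log n)^{-3/2},$$
which is of larger order than $\eta$. Hence (A.8) implies
$$\big|\mathbb E_{t_1}[\{\hat f_{\hat h}-f_{t_1}(0)\}1\{\hat h\in I\}]\big|\ge c\,h\,\pi(t_1).$$
By the Cauchy–Schwarz inequality and $h\ge h_*$,
$$\rho_1\ge c\,h^2\pi(t_1)\ge c\,n^{-1}\rho_0^{-1/2}(\log n)^{-3/2}.$$
Squaring completes the proof. ∎

## Appendix B: Lemmas

The first lemma is classical. We use it with $A$ the complement of a window in A.1, and with $A$ a window in A.4.

**Lemma 1.** *Let $X_1,X_2,\dots$ be independent with law $P$, and let $P(A)>0$. The successive terms that fall in $A$ are independent with law $P(\cdot\mid A)$. They are also independent of the sequence obtained by replacing every term in $A$ by a blank.*

*Proof.* The case $P(A)=1$ is trivial. Otherwise, take three independent sequences of independent variables, with laws $\mathrm{Bernoulli}(P(A))$, $P(\cdot\mid A)$ and $P(\cdot\mid A^c)$. At step $i$, take the next unused term of the second sequence if the $i$th Bernoulli variable is one, and of the third sequence otherwise. The result has the law of $(X_i)$. Its terms in $A$ form the second sequence, and its blanked version is a function of the other two. ∎

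In the remaining lemmas, $\beta\ge1$, $d\ge0$, and Assumptions 3 and 4 hold. For $d=0$, Assumption 4 follows from $f\in\mathcal F(\beta,B)$. We take $n$ so large that $b\le B^{-2}$, which implies $p\le1/2$. The notation $p$, $f^\circ$ and $g$ is that of A.1. For a cell $\Gamma$, put
$$\|\varphi\|_\Gamma=\sup_\Gamma|\varphi|+b\,\mathrm{Lip}_\Gamma(\varphi),$$
where $\mathrm{Lip}_\Gamma$ is the Lipschitz constant on $\Gamma$ in the first coordinate.

**Lemma 2.** *If $\psi$ is computed from $k\ge n/10$ independent draws from $g$, then $\mathbb E\|\psi-f^\circ\|_\Gamma^2\le Cb^{2\beta}$ for every cell $\Gamma$.*

*Proof.* Let $\Pi$ be the Taylor polynomial of $f^\circ$ of degree $\ell$ at the centre of $\Gamma$. Since $\beta\ge1$, the remainder is $O(b^\beta)$ and its Lipschitz constant is $O(b^{\beta-1})$. Thus $\|f^\circ-\Pi\|_\Gamma\le Cb^\beta$.

Expand $\psi$ and $\Pi$ in the rescaled orthonormal polynomials, with coefficients $\hat a_j$ and $a_j$. There are finitely many basis polynomials, and each has $\|\cdot\|_\Gamma\le C$.

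The half of the cell used for fitting lies outside the window, so $g=f^\circ$ there. Hence $|\mathbb E\hat a_j-a_j|\le Cb^\beta$. Each $\hat a_j$ is a mean of $k$ independent terms that are bounded by $Cb^{-1-d}$ and nonzero with probability at most $Cb^{1+d}$. Its variance is therefore at most $C/(kb^{1+d})\le Cb^{2\beta}$. The triangle inequality gives the result. ∎

**Lemma 3.** *For a fixed pilot $\psi$, the repair of a draw from $g$ has a density $\tilde f$ satisfying*
$$\int(\tilde f^{1/2}-f^{1/2})^2\le4B\,\varepsilon^2b^{1+d}\sum_\Gamma\|\psi-f^\circ\|_\Gamma^2.$$

*Proof.* The map $\sigma$ sends each cell into itself and moves points by at most $w=\varepsilon b$. On a cell,
$$\Delta\varphi=\varepsilon\,\varphi\circ\sigma+(\varphi-\varphi\circ\sigma).$$
It follows that $|\Delta\varphi|\le\varepsilon\|\varphi\|_\Gamma$, and that $\Delta f\ge\varepsilon(1/B-bB)\ge0$ on the cells. Consequently $\omega=q-\Delta f^\circ$ vanishes off the cells and satisfies, on $\Gamma$,
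$$|\omega|\le|\Delta(\psi-f^\circ)|\le\varepsilon\|\psi-f^\circ\|_\Gamma.\tag{B.1}$$

If $Y$ has density $g$, then $\tau(Y)$ has density $f^\circ-\Delta f^\circ$. Therefore
$$\tilde f=\frac{f^\circ-\Delta f^\circ+q}{1+\lambda},$$
which is proportional to the nonnegative function $F=f+(1-p)\omega$.

Normalising $F^{1/2}$ in $L^2$ moves it by $\big|\|F^{1/2}\|_2-1\big|\le\|F^{1/2}-f^{1/2}\|_2$. Hence
$$\int(\tilde f^{1/2}-f^{1/2})^2\le4\int(F^{1/2}-f^{1/2})^2\le4\sum_\Gamma\int_\Gamma\omega^2/f.$$
Each cell has volume $b^{1+d}$ and $f\ge1/B$ on it, so (B.1) completes the proof. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Review of Economic Studies*, 85, 732–765.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics*, 52, 2767–2790.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 2524–2535.

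Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, 41, 722–750.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association*, 113, 767–779.

Cattaneo, M. D., Jansson, M. and Ma, X. (2020). Simple local polynomial density estimators. *Journal of the American Statistical Association*, 115, 1449–1455.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika*, 62, 441–444.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics*, 22, 215–232.

Hall, P. (1992). Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. *Annals of Statistics*, 20, 675–694.

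Hall, P. and Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths. *Annals of Statistics*, 29, 1443–1468.

Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.

Klein, J. R. and Roodman, A. (2005). Blind analysis in nuclear and particle physics. *Annual Review of Nuclear and Particle Science*, 55, 141–163.

Le Cam, L. (1974). On the information contained in additional observations. *Annals of Statistics*, 2, 630–649.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120, 135–146.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

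Li, D. and Li, Q. (2010). Nonparametric/semiparametric estimation and testing of econometric models with data dependent smoothing parameters. *Journal of Econometrics*, 157, 179–190.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 2399–2430.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110, 597–614.
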